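# Certifying a hidden clique at a fixed level of sum-of-squares requires size $\Omega(\sqrt n)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige and Krauthgamer (Random Structures and Algorithms, 2000) certify the optimality of a clique of size $\Omega(\sqrt n)$ hidden in a semi-random graph. Their certificate lies in a fixed level of the sum-of-squares hierarchy. We show that no fixed level can do the same for a clique of size $o(\sqrt n)$. For every fixed $d$, the level $d$ relaxation of the clique number of $G_{n,1/2}$ has value at least $c_d\sqrt n$ with probability $1-e^{-\Omega(n)}$, where $c_d>0$ depends only on $d$. This is tight up to the constant. To our knowledge, earlier bounds lose an unbounded factor at every level above the first.

## 1 Introduction

In the hidden clique problem, a clique on $k$ random vertices is added to the random graph $G_{n,1/2}$, and the task is to find it. Alon, Krivelevich and Sudakov [1] solve this problem in polynomial time when $k\ge c\sqrt n$, for any fixed $c>0$. Feige and Krauthgamer [6] show that in the same range one can also prove that the clique is maximum, even after an adversary deletes edges outside it. They bound the Lovász theta function on the common neighborhood of every set of $s$ vertices, where $s$ depends on $c$.

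We ask whether stronger certificates of this kind exist for some $k=o(\sqrt n)$. The natural candidates come from the *sum-of-squares hierarchy*. Its first level is the theta function, each fixed level is a semidefinite program of polynomial size, and level $s+1$ contains the certificate of [6].

The first level has value $\Theta(\sqrt n)$ on $G_{n,1/2}$ by Juhász [9]; see Potechin and Xu [16] for sharp bounds. Every fixed level of the weaker Lovász–Schrijver hierarchy also has value $\Theta(\sqrt n)$ [7].

Less is known for higher levels of sum-of-squares. The first lower bounds were proved in [14, 4]. Hopkins, Kothari, Potechin, Raghavendra and Schramm [8] reached $\sqrt n/\mathrm{polylog}\,n$ for the second level. Barak, Hopkins, Kelner, Kothari, Moitra and Potechin [2] proved the bound $\sqrt n\cdot 2^{-O(\sqrt{d\log n})}$ for level $d$. Kothari, Potechin and Xu [11] avoid logarithmic losses for independent sets in random graphs of large constant average degree. At density $1/2$, these results leave open whether a fixed level certifies, say, the bound $\sqrt n/\log\log n$. We show that none does.

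### 1.1 The sandwich model and the hierarchy

Let $Q$ be a random set of $k$ vertices. Let $G_{\min}$ consist of the clique on $Q$ and $n-k$ isolated vertices, and let $G_{\max}$ be the union of $G_{\min}$ and $G_{n,1/2}$. In the *sandwich model* of [6], the input is any graph $G^*$ with $G_{\min}\subseteq G^*\subseteq G_{\max}$.

We work with polynomials in $x_1,\dots,x_n$ modulo $x_i^2=x_i$, and write $x_I=\prod_{i\in I}x_i$. A *level $d$ pseudo-expectation* for a graph $G$ is a linear functional $\tilde E$ on polynomials of degree at most $2d$ with the following properties.

1. $\tilde E[1]=1$.
2. $\tilde E[x_I]=0$ if $I$ is not a clique of $G$.
3. $\tilde E[a^2]\ge0$ for every polynomial $a$ of degree at most $d$.

Let $\mathrm{SOS}_d(G)$ be the maximum of $\tilde E[\sum_i x_i]$. It is at least the clique number, and it does not increase when edges are deleted. Also, $\mathrm{SOS}_1(G)=\vartheta(\overline G)$.

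### 1.2 Our results

**Theorem 1** *For every fixed $d\ge1$ there is $c_d>0$ such that $\mathrm{SOS}_d(G_{n,1/2})\ge c_d\sqrt n$ with probability $1-e^{-\Omega(n)}$.*

Together with [9], this shows that every fixed level has value $\Theta(\sqrt n)$ almost surely, that is, with probability tending to 1. It follows that the range of $k$ in [6] is exactly the range in which a fixed level certifies optimality.

**Corollary 2** *If $k=\Omega(\sqrt n)$, then for some fixed $d$, almost surely $\mathrm{SOS}_d(G^*)=k$ for every sandwiched graph $G^*$. If $k=o(\sqrt n)$, then for every fixed $d$, the ratio $\mathrm{SOS}_d(G_{\max})/k$ tends to infinity in probability.*

### 1.3 Techniques

We construct a functional $\Lambda=\Lambda_G$ whose values are polynomials in the edge indicators of $G$. We first prove that it is almost positive on average. A *test* is a polynomial $a=\sum_{|U|\le d}a_U(G)\,x_U$ with $E\sum_U a_U^2=1$. Its *edge degree* is the largest degree of the coefficients $a_U$.

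**Lemma 3** *Fix $d$ and $C$. Let $c>0$ be a sufficiently small constant, let $\rho=c/\sqrt n$, and let $G=G_{n,1/4}$ with $n$ large. There is a linear functional $\Lambda$ on polynomials of degree at most $2d$ such that:*

1. *Each $\Lambda[x_I]$ has degree at most $\log n$ in the edges, and vanishes when $I$ is not a clique.*
2. *$E(\Lambda[x_I]-\rho^{|I|})^2\le\rho^{2|I|}/100$ for $|I|\le1$.*
3. *$-n^{-3d-3}\le E\,\Lambda[a^2]\le n^d$ for every test $a$ of edge degree at most $C\log^2n$.*

The proof of Theorem 1 has three ingredients.

The first is a truncation of the pseudo-calibrated functional of [2]. That functional is a sum over graphs, in which a graph with $v$ vertices has weight about $c^v$. For constant $c$ there are too many graphs for the sum to converge. We keep only graphs of bounded treewidth, of which there are exponentially many. By Menger's theorem, the leading terms still form a sum of squares.

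The second is a way to absorb the remaining terms. They are indexed by graphs with up to $\Theta(\log n)$ vertices, so we cannot afford to lose a logarithm per vertex. We repeatedly cut a graph at a minimum separator and double one side, and show that a number of rounds depending only on $d$ suffices. Leftmost minimum separators are also central in [2]. Repeated reflection appears, for a different purpose, in the work of Conlon and Lee [3].

The third turns positivity on average into positivity for a typical graph, by averaging over random edge deletions. Low degree approximations of matrix square roots go back to Lee, Raghavendra and Steurer [12], and noise is used in the recent lifting theorem of Kothari and Lin [10].

**Organization.** Section 2 derives Theorem 1 and Corollary 2 from Lemma 3. Section 3 proves Lemma 3.

## 2 The Lower Bound

### 2.1 Deleting edges at random

For a symmetric matrix $Y$, write $Y=Y_+-Y_-$ for its decomposition into positive and negative parts. For a random matrix, write $\|Y\|_p=(E\|Y\|_F^p)^{1/p}$, where $\|\cdot\|_F$ is the Frobenius norm.

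**Lemma 4** *For every $d$ there is $C$ such that the following holds. Let $Y(G_0)$ be a symmetric matrix of order $r\le2n^d$, with entries of degree at most $\log n$ in $G_0=G_{n,1/4}$. Let $\eta=n^{-3d-3}$ and $D=C\log^2n$. Suppose that $-\eta\le E[a^tYa]\le n^d$ for every vector $a(G_0)$ of degree at most $D$ with $E|a|^2=1$.*

*Couple $G_0$ with $G=G_{n,1/2}$ by deleting each edge of $G$ with probability $1/2$. Then $\|(E[Y(G_0)\mid G])_-\|_2=O(\eta\sqrt r)$.*

**Proof.** Let $t=\Theta(\log n)$ be large enough, and let $\tau=1/(4t)$. Add edges independently to form a chain $G_0\subseteq\dots\subseteq G_t=G$, where $G_j$ has density $1/4+j\tau$. Put $Y_j=E[Y\mid G_j]$ and $z_j=\|(Y_j)_-\|_2$. We will show that
$$z_{j+1}\le\sqrt{15/16}\;z_j+2\eta\sqrt r. \tag{1}$$

Let $u$ be an even integer equal to a large constant times $t$, and take $C$ so large that $u\log n\le D$. Multiplication by $Y$, compressed to vectors of degree at most $D$, has norm at most $n^d$. Hence $E\,\mathrm{Tr}\,Y^u\le rn^{du}$. By Jensen's inequality, the operator norm of each $Y_j$ has $L^u$ norm at most $rn^d$. In particular $z_0=n^{O(d)}$, so (1) implies the lemma.

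Fix $j$. Let $X=(Y_{j+1})_-$ and $V=\sqrt X$, and let a bar denote expectation given $G_j$. The matrix $R=\bar X-\bar V^2$ is positive semidefinite, so
$$z_{j+1}^2=-E\langle Y_j,\bar X\rangle\le-E\langle Y_j,\bar V^2\rangle+z_j\|R\|_2. \tag{2}$$

Consider the first term. Let $\bar V_i$ be the degree $i$ part of $\bar V$. The indicators of an edge in $G_j$ and $G_{j+1}$ have correlation at most $e^{-\tau}$, so $\|\bar V_i\|_2\le e^{-\tau i}\|V\|_2$. Hypercontractivity [15] gives $\|\bar V_i\|_4\le e^{O(i)}\|\bar V_i\|_2$. By interpolation,
$$\|\bar V_i\|_{2u/(u-1)}\le e^{O(i/u)}\|\bar V_i\|_2\le e^{-\tau i/2}\|V\|_2 .$$
By Hölder's inequality, truncating $\bar V$ at degree $D$ changes $E\langle Y_j,\bar V^2\rangle$ by at most $O(rn^d\tau^{-2}e^{-\tau D/2})\|V\|_2^2$. For large $C$ this is at most $\eta\|V\|_2^2$.

Now $G_j$ is the union of $G_0$ and an independent graph. When the latter is fixed, the columns of the truncated matrix have degree at most $D$ in $G_0$, so the hypothesis applies to them. Therefore
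$$-E\langle Y_j,\bar V^2\rangle\le2\eta\|V\|_2^2\le2\eta\sqrt r\,z_{j+1}.$$

For the second term, let $V'$ be an independent copy of $V$ given $G_j$. In an eigenbasis of $V-V'$, with eigenvalues $\lambda_i$, the diagonal entries of $V^2-V'^2$ are $\lambda_i(V+V')_{ii}$. Since $(V+V')_{ii}\ge|\lambda_i|$, convexity gives
$$E\,\mathrm{Tr}(V-\bar V)^4\le E\,\mathrm{Tr}(V-V')^4\le\|V^2-V'^2\|_2^2=2\|X-\bar X\|_2^2 .$$
Thus $\|X\|_2^2=E\,\mathrm{Tr}\,V^4\le16(\|\bar V^2\|_2^2+\|X-\bar X\|_2^2)$. As $\langle R,\bar V^2\rangle\ge0$,
$$\|R\|_2^2\le\|\bar X\|_2^2-\|\bar V^2\|_2^2=\|X\|_2^2-\|X-\bar X\|_2^2-\|\bar V^2\|_2^2\le\tfrac{15}{16}z_{j+1}^2 .$$
Substituting both bounds in (2) gives (1). □

### 2.2 Proof of Theorem 1

Take $C$ from Lemma 4 and $\Lambda$ from Lemma 3. Let $\Lambda'=E[\Lambda_{G_0}\mid G]$. Since $G_0\subseteq G$, this functional vanishes on sets that are not cliques of $G$. Apply Lemma 4 to $Y_{U,U'}=\Lambda[x_{U\cup U'}]$, where $|U|,|U'|\le d$. Almost surely,
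$$\Lambda'[a^2]\ge-n^{-2d-2}\sum_{U\text{ clique}}a_U^2\qquad\text{for all } a \text{ of degree at most } d.$$

Let $\Delta[f]$ be the sum of the values of $f$ at the indicator vectors of all cliques of size at most $d$. Möbius inversion gives $\sum_{U\text{ clique}}a_U^2\le2^dr\,\Delta[a^2]$. Hence $\Lambda'+2^drn^{-2d-2}\Delta$ is nonnegative on squares. The added term changes each moment by $O(n^{-2})$.

By part 2 of Lemma 3 and Markov's inequality, with probability at least $0.9$ we have $\Lambda'[1]\le2$ and $\Lambda'[x_i]\ge\rho/2$ for at least $n/2$ vertices. Call a graph *good* if it has a level $d$ pseudo-expectation with $\tilde E[x_i]\ge\rho/5$ for at least $n/2$ vertices. After normalizing, we see that $G$ is good with probability at least $1/2$.

Let $f(G)$ be the smallest size of a vertex set outside which $G$ agrees with some good graph. Changing the edges at one vertex changes $f$ by at most 1. By Azuma's inequality, $f(G)\le n/4$ with probability $1-e^{-\Omega(n)}$. In that case take the pseudo-expectation of the good graph and substitute $x_i=0$ on the exceptional set. The result is a pseudo-expectation for $G$ of value at least $\rho n/20=c\sqrt n/20$. □

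### 2.3 A sandwiched graph $G^*$

The second part of Corollary 2 follows from Theorem 1, since $G_{\max}\supseteq G_{n,1/2}$.

For the first part we use [6, Lemma 2 and Section 2.2]. For $k=\Omega(\sqrt n)$ there is a bounded $s\ge0$ such that, almost surely, the common neighborhood of every $s$ vertices of $G_{\max}$ has $\mathrm{SOS}_1\le k-s$.

Suppose that a level $s+1$ pseudo-expectation for $G_{\max}$ has $\tilde E[X]>k$, where $X=\sum x_i$. Then $\tilde E[X^2]>k\tilde E[X]$, so $\tilde E[x_iX]>k\tilde E[x_i]$ for some $i$. The functional $\tilde E[x_i\,\cdot\,]/\tilde E[x_i]$ is a level $s$ pseudo-expectation on the neighborhood of $i$, with value greater than $k-1$. After $s$ such steps we reach a contradiction. Hence $k\le\mathrm{SOS}_{s+1}(G^*)\le\mathrm{SOS}_{s+1}(G_{\max})\le k$. □

## 3 Main Technical Result

We now prove Lemma 3. Throughout, $G=G_{n,1/4}$ and $D=C\log^2n$.

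### 3.1 Diagrams

Let $G_e$ be the indicator of the edge $e$, and define $\chi_e$ by $4G_e=1+\sqrt3\,\chi_e$. The products $\chi_S=\prod_{e\in S}\chi_e$ are orthonormal, and $\chi_e^2=1+b\chi_e$ with $b=2/\sqrt3$. Define $\partial_e\chi_S=\chi_{S\setminus e}$ if $e\in S$, and $\partial_e\chi_S=0$ otherwise. Let $\partial_S=\prod_{e\in S}\partial_e$. Checking one edge at a time gives
$$E[\chi_S\langle f,g\rangle]=\sum_{E_1\cup E_2=S}b^{|E_1\cap E_2|}\,E\langle\partial_{E_1}f,\partial_{E_2}g\rangle. \tag{3}$$

Fix a test $a$ of edge degree at most $D$. We allow its coefficients to be vectors, and then $a^2$ means $\langle a,a\rangle$. All our functionals vanish off cliques. We may therefore substitute $G_e=1$ in $a_U$ for all $e\subseteq U$, which multiplies the norm of $a$ by at most a constant. From now on,
$$\partial_ea_U=0\quad\text{for } e\subseteq U. \tag{4}$$

A *separation* of a graph is a pair $(A,B)$ of vertex sets that cover the graph, with every edge inside $A$ or inside $B$. Its *separator* is $A\cap B$, and its *order* is $|A\cap B|$. It *separates* $U$ from $U'$ if $U\subseteq A$ and $U'\subseteq B$. By submodularity, among such separations of minimum order there is a *leftmost* one $(A,B)$. It satisfies $A\subseteq A_1$ and $B\supseteq B_1$ for every minimum $(A_1,B_1)$.

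A *half* $\sigma$ is a graph with a set $U$ of at most $d$ *roots* and a *gluing set* $W$, in which only roots may be isolated. The two sets may overlap. For $y\in[n]^W$ define
$$\ell_\sigma(y)=n^{-|V(\sigma)\setminus W|/2-|W|/4}\sum_{\varphi:V(\sigma)\to[n],\ \varphi|_W=y}\ \prod_{e\in\sigma}\partial_{\varphi(e)}\;a_{\varphi(U)} .$$
The maps need not be injective. A term is zero if an edge becomes a loop or two edges coincide. Put $\langle\ell_\sigma,\ell_{\sigma'}\rangle=\sum_yE\langle\ell_\sigma(y),\ell_{\sigma'}(y)\rangle$, and
$$\|\sigma\|=\|\ell_\sigma\|/\alpha(\sigma),$$
where $\alpha$ counts the automorphisms of the underlying graph.

If $(A,B)$ separates $U$ from $W$, then *cutting* $\sigma$ at $(A,B)$ gives a half on $A$, with gluing set $A\cap B$ and with the edges inside $A\cap B$ removed. Cutting at the leftmost minimum separation gives the *reduction* of $\sigma$. A half is *reduced* if it equals its reduction. Let $M(w,N)$ be the maximum of $\|\sigma\|^2$ over reduced halves of treewidth at most $w$ with at most $N$ vertices.

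A *diagram* $(F,U,U')$ is a graph with two sets of at most $d$ roots each, in which only roots may be isolated. Define
$$\mathcal Q(F,U,U')=n^{-|V(F)|/2}\sum_{\varphi\text{ injective}}E[\chi_{\varphi(F)}\langle a_{\varphi(U)},a_{\varphi(U')}\rangle].$$
A *split* is a pair of edge sets with $E_1\cup E_2=E(F)$. It defines halves $\sigma_1$ on $U\cup V(E_1)$ and $\sigma_2$ on $U'\cup V(E_2)$, whose gluing set $W$ is their common vertex set. The split is *tight* if each half contains $|W|$ disjoint paths from its roots to $W$. In that case $W$ is a minimum separator of $F$. The reductions of $\sigma_1$ and $\sigma_2$ are then the halves $\sigma_L$ and $\sigma_R$ cut off by the leftmost and rightmost minimum separations of $F$.

We use standard facts on treewidth and Menger's theorem [5], and two estimates.

* A graph of treewidth $w$ on $v$ vertices has at most $wv$ edges. There are $2^{O(wv)}$ such graphs up to isomorphism, since each is described by a rooted tree and $O(w)$ bits per vertex.
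* For graphs on at most $N$ vertices, deleting a vertex changes $\alpha$ by a factor of at most $2^N$. Also, $\alpha$ is multiplicative over a disjoint union of two graphs, up to a factor of $2^N$. Both follow by passing to the stabilizer of a vertex set.

**Parameters.** Let $m=m(d)$ be the constant of the purely combinatorial Lemma 8 below. Put
$$\gamma=2^{-m}/200,\qquad q=m\lceil(4d+4)/\gamma\rceil,\qquad J=16d+20,\qquad \beta=n^{-3d-4},$$
and $w_i=(i+1)(3d+J)$ for $0\le i\le q$. Treewidth bounds $w$ are always taken to be at least $d$.

Let $Z=n^\epsilon$, where $\epsilon>0$ is so small that every factor $Z^{O(w_q)}$ below is at most $n^\gamma$. Next choose $\delta>0$ small enough in terms of $\epsilon,C,d$. All halves and diagrams will have at most $\delta\log n$ vertices, and $2^{\delta\log n}\le Z$. Put $N_0=\lfloor2^{-q}\delta\log n\rfloor$, $N_i=2^iN_0$ and $M_i=M(w_i,N_i)$. The constant $c$ is chosen last.

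### 3.2 Norm estimates

**Lemma 5** *Let $\sigma$ have treewidth at most $w$. Let $\sigma_0$, with gluing set $W_0$, be its reduction, or the result of cutting it at $(U,V(\sigma))$. Then*
$$\|\sigma\|\le Z^{O(w+|W|)}\,n^{(|W_0|-|W|)/4}\,\|\sigma_0\|.$$
*In particular, $\|\sigma\|\le Z^{O(w)}n^{d/4}$.*

**Proof.** Let $(A,B)$ be the separation, and let $\Gamma$ be the subgraph of $\sigma$ induced on $B$. The coefficient of $\chi_H$ in $\ell_\sigma(y)$ is
$$n^{-|B\setminus W|/2+(|W_0|-|W|)/4}\sum_\varphi\widehat{\ell_{\sigma_0}(\varphi|_{W_0})}\,(H\cup\varphi(\Gamma)).$$
Here $\varphi:B\to[n]$ extends $y$ and sends the edges of $\Gamma$ to distinct edges outside $H$. We may assume $|H\cup\varphi(\Gamma)|\le D$.

Order $B$ with $W$ first. Call a vertex of $B\setminus W$ *stale* if its image lies in $V(H)$ or equals the image of an earlier vertex. Let $s$ be the number of stale vertices. For fixed $y$ and $H$,
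$$\sum_\varphi n^{s/2}\le\big(n+\sqrt n(2D+\log n)\big)^{|B\setminus W|}\le2n^{|B\setminus W|}.$$
Apply Cauchy–Schwarz with these weights, and sum over $y$ and $H$. Since $\alpha(\Gamma)\alpha(\sigma_0)\le Z^{O(d)}\alpha(\sigma)$, it suffices to prove the following. For fixed $\varphi|_{W_0}$ and fixed $S=H\cup\varphi(\Gamma)$,
$$\sum_\varphi n^{-s/2}\le Z^{O(w+|W|)}\alpha(\Gamma)^2. \tag{5}$$

Let $X$ consist of $W$, $W_0$, the stale vertices, and all vertices that share their image with another. Then $|X|\le|W|+d+2s$. Every vertex outside $W_0$ is mapped into $V(S)$, so there are $Z^{O(|X|)}$ choices for $X$ and $\varphi|_X$.

The rest of $\varphi$ is an isomorphism from $\Gamma-X$ onto a union of components of $S-\varphi(X)$. Suppose that $\Gamma-X$ has $j_i$ components of isomorphism type $i$, each with $v_i$ vertices. Since $\prod_i j_i!\le\alpha(\Gamma-X)$, the number of such isomorphisms is at most
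$$\alpha(\Gamma-X)\prod_i\binom{2D}{j_i}\le\alpha(\Gamma-X)^2\prod_i\frac{(2D)^{j_i}}{j_i!^2}.$$

For any $K>0$ we have $(2D)^j/j!^2\le K^j\exp(2\sqrt{2D/K})$. Use this with $K=K_0^{v_i}$, where $K_0=2^{O(w)}h^2$ is chosen so that $\sum_iK_0^{-v_i/2}\le2/h$. This is possible by the count of graphs of treewidth $w$. The last product is then at most
$$K_0^{\delta\log n}\exp(4\sqrt{2D}/h).$$
As $\sqrt D=O(\log n)$, this is $Z^{O(w)}$ if $h$ is a large constant and $\delta$ is small. Also $\alpha(\Gamma-X)\le Z^{|X|}\alpha(\Gamma)$. Summing the geometric series in $s$ gives (5).

For the last assertion, cut at $(U,V(\sigma))$, which gives $\|\sigma_0\|=O(1)$. □

**Lemma 6** *Let $F$ have treewidth at most $w\le w_q-J$ and at most $N\le N_q$ vertices. Then*
$$\Big|\mathcal Q(F,U,U')-\sum_{\text{tight splits}}b^{|E_1\cap E_2|}\langle\ell_{\sigma_1},\ell_{\sigma_2}\rangle\Big|\le\alpha(F)\big(n^{-1/5}M(w+J,N)+\beta\big).$$
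*The same holds if each inner product is restricted to injective $y$.*

**Proof.** Expand by (3). There are $Z^{O(w)}$ splits, each with coefficient $Z^{O(w)}$. If we sum over all maps $\varphi$ instead of the injective ones, a split contributes $\langle\ell_{\sigma_1},\ell_{\sigma_2}\rangle$.

Let the reductions of the two halves have gluing sets of sizes $s_1,s_2\le d$, and put $g=2|W|-s_1-s_2$. Then $|W|\le d+g$, and Lemma 5 bounds the contribution by
$$\alpha(F)\,Z^{O(w+g)}\,n^{-g/4}\,M(w,N).$$
By Menger's theorem, $g\ge1$ unless the split is tight.

It remains to correct for injectivity, which we do by Möbius inversion over partitions of $V(F)$. The partitions with $|V(F)|-j$ blocks have coefficients of total absolute value at most $N^{2j}$. Such a partition contributes either zero, or $n^{-j/2}$ times the inner product of the two quotient halves, glued along their common blocks. These halves have treewidth at most $w+j$.

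For $1\le j\le J$, the same estimate bounds this contribution by $\alpha(F)Z^{O(w+j)}n^{-j/2}M(w+J,N)$. For $j>J$, the last assertion of Lemma 5 gives the bound $\alpha(F)Z^{O(w+j)}n^{(d-j)/2}$, and these terms total at most $\alpha(F)\beta/2$. The restriction to injective $y$ is handled by the same inversion over partitions of $W$. □

### 3.3 A functional supported on bounded treewidth

Write $K_I$ for the clique on $I$. For $|I|\le2d$ define
$$\Lambda_0[x_I]=\sum_F\rho^{|V(F)\cup I|}\,3^{|F|/2}\,\chi_F .$$
The sum is over edge sets $F$ on $[n]$ such that $|V(F)\cup I|\le N_0$ and $F\cup K_I$ has treewidth at most $3d$. These conditions do not depend on the edges inside $I$. Hence $\Lambda_0[x_I]$ is divisible by $\prod_{e\subseteq I}4G_e$, and it vanishes off cliques.

**Lemma 7** *If $c$ is small enough, then $E\,\Lambda_0[a^2]\ge-n^\gamma(n^{-1/5}M_0+\beta)$.*

**Proof.** Summing over isomorphism types of diagrams that satisfy the two conditions with $I=U\cup U'$,
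$$E\,\Lambda_0[a^2]=\sum\frac{c^{|V(F)|}\,3^{|E(F)|/2}}{|\mathrm{Aut}(F,U,U')|}\,\mathcal Q(F,U,U').$$
There are $Z^{O(d)}$ types, and each coefficient is at most $Z^{O(d)}/\alpha(F)$. By Lemma 6, it suffices to consider tight splits with injective $y$.

For a tight split, we claim that
$$\mathrm{tw}(F\cup K_{U\cup U'})\le3d\iff\mathrm{tw}(\sigma_1\cup K_{U\cup W})\le3d\ \text{ and }\ \mathrm{tw}(\sigma_2\cup K_{U'\cup W})\le3d. \tag{6}$$
Contracting the disjoint paths from $W$ to $U'$ in $\sigma_2$ shows that $\sigma_1\cup K_{U\cup W}$ is a minor of $F\cup K_{U\cup U'}$. The same holds for $\sigma_2$, which proves one direction. Conversely, tree decompositions of the two graphs on the right have bags containing $U\cup W$ and $U'\cup W$. Join them through a new bag $U\cup U'\cup W$, which has size at most $3d$.

Neither tightness nor (6) depends on the edges inside $W$. By (3), summing over these edges produces the factor $\prod_{e\subseteq y(W)}4G_e$.

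Label $W$ by $[s]$, and put
$$L_s(y)=\sum_\sigma\frac{c^{|V(\sigma)|-s}\,3^{|E(\sigma)|/2}}{|\mathrm{Aut}(\sigma)|}\,\ell_\sigma(y).$$
Here isomorphisms fix $W$ pointwise and preserve $U$. The sum is over types of halves with at most $N_0$ vertices, no edge inside $W$, $s$ disjoint paths from $U$ to $W$, and $\mathrm{tw}(\sigma\cup K_{U\cup W})\le3d$. By (6), the tight splits are exactly those terms in the expansion of
$$\sum_{s\le d}\frac{c^s}{s!}\sum_{y\text{ injective}}E\Big[|L_s(y)|^2\prod_{e\subseteq y(W)}4G_e\Big]\ \ge\ 0$$
whose glued graph has at most $N_0$ vertices. By Lemma 5, the other terms total at most $c^{N_0}Z^{O(d)}n^{d/2}$ in absolute value. Since $N_0=\Theta(\log n)$, this is at most $\beta$ for a small constant $c$. □

### 3.4 A folding game

It remains to control $M_0$. The *double* $\sigma^2$ of a half consists of two copies of $\sigma$ glued along $W$. Its roots are the two copies of $U$.

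Consider a graph $F$ with a set $I$ of at most $2d$ roots, in which only roots may be isolated. A *move* consists of sets $U,U'$ of size at most $d$ with union $I$, and a set $K$ of new edges between roots. It defines the halves $\sigma_L,\sigma_R$ of the diagram $(F\cup K,U,U')$.

The move is a *mirror* if $F\cup K$ is obtained by gluing $\sigma_L$ and $\sigma_R$ along a common gluing set, and some isomorphism between them fixes this set pointwise and maps $U$ to $U'$. The move is *legal* if at least one of the following holds.

(a) Some minimum separator of $F\cup K$ contains a root outside $U\cap U'$.

(b) $K=\emptyset$ and the move is not a mirror.

In each round of the game, an opponent makes a legal move. We then replace $F$ by one of its two *children*, $\sigma_L^2$ or $\sigma_R^2$.

**Lemma 8** *There is $m=m(d)$ such that, from any starting graph, we can ensure that fewer than $m$ rounds are played.*

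**Proof.** We use four integer scores, each with a range bounded in terms of $d$, and examine them in order. For each score we show that its average over the two children is at least as good as its current value. So either some child improves the score, and we take that child, or both children tie and we go on to the next score.

*Score 1: the number of roots, to be decreased.* A double has $2|U|-|U\cap W|$ roots, and every separator contains $U\cap U'$. So the children have at most $2|I|$ roots in total. A root of $U$ that lies in some minimum separator lies in the leftmost one, and symmetrically for $U'$. Hence in case (a) the inequality is strict. From now on $K=\emptyset$, and minimum separators contain no roots outside $U\cap U'$.

*Score 2: the weight of a partition, to be decreased.* We maintain a partition of the edges into *pieces*. The *terminals* $T(P)$ of a piece $P$ are those of its vertices that are roots or belong to another piece. Its other vertices form its *interior* $P^\circ$. The score is $\sum_P3^{|T(P)|}$.

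We keep every piece *well linked*, meaning that each separation $(A_1,B_1)$ of $P$ has order at least $\min(|A_1\cap T(P)|,|B_1\cap T(P)|)$. A piece that violates this condition splits into two pieces with fewer terminals, which lowers the score. At the start, and whenever Score 1 improves, we begin with a single piece and split as needed. The score is thus at most $9^d$.

Let $(A,B)$ be the leftmost minimum separation, with separator $W$. For a piece $P$, both $(A\setminus P^\circ,B\cup V(P))$ and $(A\cup V(P),B\setminus P^\circ)$ separate $U$ from $U'$. Comparing their orders with $|W|$, and using well-linkedness, we get
$$|W\cap V(P)|=\min(|A\cap T(P)|,\,|B\cap T(P)|).$$
If $|A\cap T(P)|\le|B\cap T(P)|$, the first of these two separations is minimum. Then $V(P)\subseteq B$ and $P^\circ\cap A=\emptyset$, so $P$ contributes no edge to $\sigma_L$. Otherwise call $P$ a *left* piece.

Define *right* pieces symmetrically, using the rightmost minimum separation. That separation has a larger first side and a smaller second side, so no piece is both left and right.

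For a left piece $P$, let $P_1$ be its part in $\sigma_L$. Partition $\sigma_L^2$ into the two copies of each $P_1$, and split further if needed. The terminals of $P_1$ lie in $(A\cap T(P))\cup(W\cap V(P))$, a set of size $|T(P)|$. So the children have total score at most twice the current score. In a tie, every piece is left or right, each $P_1$ has exactly this set of terminals, and no further splitting occurs.

*Score 3: the overlap, to be increased.* This score is $\sum_{P,P'}2^{|T(P)\cap T(P')|}$, summed over all ordered pairs of pieces.

Let $X$ consist of $U\cap U'$ and the vertices that lie in both a left and a right piece. For a left piece $P$, the sets $T(P)\setminus A$ and $W\cap P^\circ$ have the same size. Add all left pieces to $A$, and remove their interiors from $B$. The separator loses the sets $W\cap P^\circ$ and gains the sets $T(P)\setminus A$. By minimality, the latter sets are pairwise disjoint and the new separation is minimum.

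Its separator contains $X$. It equals $X$, since a non-root in a minimum separator has neighbors strictly on both sides. Thus $B\cap T(P)=X\cap T(P)$, and each vertex of $T(P)\setminus A$ is a non-root that lies in no other left piece.

Rename $W\cap P^\circ$ as $T(P)\setminus A$. Then pieces and terminals are incident in $\sigma_L^2$ exactly as in two copies of the left pieces glued along $X$. For $S\subseteq X$, let $l(S)$ and $r(S)$ count the left and the right pieces containing $S$. The scores of the children sum to twice the current score plus
$$2\sum_{S\subseteq X}(l(S)-r(S))^2 .$$
In a tie, $l=r$. By inclusion–exclusion, every left piece then has a right *partner* with the same intersection with $X$, and vice versa.

*Score 4: the number of loose pairs, to be decreased.* For distinct pieces $P,P'$, call a vertex *private* if it is not a root and lies in exactly these two pieces. The ordered pair $(P,P')$ is *loose* if $P$ has a separation $(A_1,B_1)$ such that:

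* $B_1\cap T(P)\subseteq T(P')$, and every terminal of $P$ outside $A_1$ is private;
* the order is at most $|B_1\cap T(P)|$;
* some edge of $P$ lies inside $B_1$.

We make three observations, each of which has a symmetric version on the right.

(i) *Two pieces in different copies of $\sigma_L$ do not form a loose pair.* Suppose that $(A_1,B_1)$ is a witness in $P_1$. Then $B_1\cap T(P_1)=B_1\cap W$. The vertices of $B_1\setminus A_1$ are not roots, and they lie in no other piece of $\sigma_L$. So $(A\setminus(B_1\setminus A_1),\,B\cup B_1)$ separates $U$ from $U'$ in $F$. Its order is $|W|-|B_1\cap W|+|A_1\cap B_1|\le|W|$. As $(A,B)$ is leftmost, $B_1\subseteq W$. But $\sigma_L$ has no edge inside $W$.

(ii) *If $(P_1,P_1')$ is a loose pair of the child within one copy of $\sigma_L$, then $(P,P')$ is loose in $F$.* The vertices of $W\cap V(P)$ also lie in the other copy of $P_1$. They are therefore not private, and belong to $A_1$. Hence $(A_1\cup(V(P)\setminus A),\,B_1)$ is a separation of $P$ of the same order. It has the same terminals in $B_1$. Those outside $A_1$ lie in $A\setminus B$, so they are private in $F$ as well.

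(iii) *If a left piece $P$ has an edge inside $B$, then $P$ and its partner form a loose pair in $F$.* The witness is the restriction of $(A,B)$ to $P$. The vertices of $T(P)\setminus A$ are private because $l=r=1$ on each of them.

By (i) and (ii), the average score of the children is at most the current score. By (iii), in a tie every piece passes intact to $\sigma_L$ or to $\sigma_R$.

*All four scores tie.* Now $F$ is obtained by gluing $\sigma_L$ and $\sigma_R$ along $X$. They are not isomorphic over $X$, because the move is not a mirror.

Color roots and non-roots differently. Let $\mathrm{hom}(F)$ be the total number of color preserving homomorphisms from $F$ to all graphs with two vertex colors, up to a fixed large size. Fixing the target and the images of $X$, we can write $\mathrm{hom}(F)=\langle h_L,h_R\rangle$, where $h_L,h_R$ are the vectors of homomorphism counts of the two halves. These counts determine the isomorphism type [13], so $h_L\ne h_R$. Therefore
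$$\mathrm{hom}(\sigma_L^2)+\mathrm{hom}(\sigma_R^2)=|h_L|^2+|h_R|^2>2\,\mathrm{hom}(F).$$
We take a child with a larger value of $\mathrm{hom}$.

During consecutive rounds of this last kind, no graph repeats. Each graph is glued along terminals from at most $9^d$ copies of pieces from a fixed list of at most $9^d$. Each piece has at most $2d$ terminals, and there are at most $2d$ roots. So the number of such consecutive rounds is bounded in terms of $d$. Every other round improves the four scores lexicographically, and the lemma follows. □

### 3.5 Absorbing the errors

Let $\mathcal F$ be the family of doubles of reduced halves that have treewidth at most $w_{q-1}$, at most $N_{q-1}$ vertices, and no edge between roots. For $F\in\mathcal F$ with root set $I$, define
$$\Lambda_F[x_S]=\frac{n^{-|V(F)|/2}}{\alpha(F)}\prod_{e\subseteq S}4G_e\sum_{\varphi\text{ injective},\ \varphi(I)=S}\chi_{\varphi(F)} .$$
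This functional vanishes off cliques. Let $\nu=\max_{F\in\mathcal F}|E\,\Lambda_F[a^2]|$.

**Lemma 9** $M_0\le n^{1/20}(\nu+\beta)$.

**Proof.** Let $i<q$, and let $\sigma$ be a half counted in $M_i$ with $\|\sigma\|>0$. By (4), it has no edge between roots, so $F=\sigma^2\in\mathcal F$. Expanding the product in $\Lambda_F$ gives a sum over all moves at $F$:
$$E\,\Lambda_F[a^2]=\alpha(F)^{-1}\sum_{U,U',K}3^{|K|/2}\,\mathcal Q(F\cup K,U,U').$$
Each $F\cup K$ has treewidth at most $w_i+3d$ and at most $N_{i+1}$ vertices. Apply Lemma 6.

Tight splits whose halves are isomorphic over $W$ contribute nonnegative terms. One of them is the split into the two copies of $\sigma$, which contributes $\|\ell_\sigma\|^2/\alpha(F)\ge Z^{-O(d)}\|\sigma\|^2$.

Every other nonzero tight term belongs to a legal move. Indeed, suppose that $K$ has an edge, say in $E_1$. By (4), this edge has an endpoint outside $U$. That endpoint lies in $U'$ and hence in $W$, so (a) holds. If $K=\emptyset$ and the move is a mirror, then the only tight split is into $\sigma_L$ and $\sigma_R$, which are isomorphic.

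Bounding the legal terms by Lemma 5, we obtain
$$\|\sigma\|^2\le n^\gamma\max\Big\{\nu+\beta,\ \ n^{-1/5}M_{i+1},\ \ \max_{\text{legal moves}}\|\sigma_L\|\,\|\sigma_R\|\Big\}. \tag{7}$$
The halves $\sigma_L$ and $\sigma_R$ are counted in $M_{i+1}$.

Suppose that the lemma fails. Then $\beta\le M_0\le\dots\le M_q\le n^d$. By the choice of $q$, there is $i\le q-m$ with $M_{i+m}\le n^\gamma M_i$. Start the game at the double of a half attaining $M_i$, and follow the strategy of Lemma 8.

Let $\gamma_j=3(2^j-1)\gamma$. Assume that after $j<m$ rounds the position is $\sigma^2$, where $\sigma$ is counted in $M_{i+j}$ and $\|\sigma\|^2\ge n^{-\gamma_j}M_i$. Since $\gamma_j+\gamma\le3/200$, the first two terms in (7) are too small. So there is a legal move with
$$\|\sigma_L\|\,\|\sigma_R\|\ge n^{-\gamma_j-\gamma}M_i .$$
Both $\|\sigma_L\|^2$ and $\|\sigma_R\|^2$ are at most $n^\gamma M_i$. Hence both are at least $n^{-2\gamma_j-3\gamma}M_i=n^{-\gamma_{j+1}}M_i$. Whichever child the strategy takes, the assumption holds for $j+1$. The game therefore lasts $m$ rounds, contradicting Lemma 8. □

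**Proof of Lemma 3.** Let $\mathcal B$ be the convex hull of the functionals $\Lambda_0\pm n^{-1/10}\Lambda_F$ with $F\in\mathcal F$. Lemmas 7 and 9 give
$$E\,\Lambda_0[a^2]\ge-n^{-1/10}\nu-n^{-3d-3}.$$
So for every vector valued test $a$ of edge degree at most $D$, some $\Lambda\in\mathcal B$ has $E\,\Lambda[a^2]\ge-n^{-3d-3}$. Vector valued tests represent exactly the mixtures of scalar tests. By the minimax theorem, a single $\Lambda\in\mathcal B$ satisfies this inequality for all of them.

By Lemmas 5 and 6, every member of $\mathcal B$ satisfies $E\,\Lambda[a^2]\le n^{\gamma+d/2}\le n^d$. This proves part 3.

Part 1 holds because all our graphs have at most $w_q\delta\log n\le\log n$ edges.

For part 2, let $|I|\le1$. By orthonormality,
$$E(\Lambda_0[x_I]-\rho^{|I|})^2\le\sum_{v>|I|}2^{O(dv)}n^{v-|I|}\rho^{2v}=\rho^{2|I|}\sum_{v>|I|}2^{O(dv)}c^{2(v-|I|)},$$
which is at most $\rho^{2|I|}/200$ for small $c$. Also $E\,\Lambda_F[x_I]^2\le n^{-|I|}$. The added functionals thus change $\Lambda_0[x_I]$ by $o(\rho^{|I|})$ in $L^2$, and part 2 follows. □

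### 3.6 Concluding remarks

The constant $c_d$ given by our proof is very small, because it depends on the length of the folding game. For level $d$ of the Lovász–Schrijver hierarchy, the value on $G_{n,1/2}$ is roughly $\sqrt{n/2^d}$ [7]. We do not know whether Theorem 1 holds with $c_d=2^{-O(d)}$. The series defining $\Lambda_0$ already converges for such $c$, so the loss comes from the treatment of the error terms.

Our result concerns the value of the relaxation, which is the quantity that certifies optimality in [6]. It does not exclude an algorithm that finds a clique of size $o(\sqrt n)$ by other means. It also leaves open whether the threshold $\Omega(\sqrt n)$ holds, with no loss, for every semidefinite relaxation of polynomial size.
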